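# Which Linear Agents Can Seek Nash Equilibria Without Being Tuned to the Game?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which linear agents admit a single strategy-updating rule that stabilizes the Nash equilibrium of every game in a class. The rule may be any well-posed, continuous, time-invariant dynamic feedback of the agent's own state and gradient. For agents without imaginary zeros, a rule for all strongly convex potential games exists if and only if the agent is minimum phase. Exponential stability is attainable exactly when, in addition, the relative degree is at most two. For all strongly monotone games, exponential stability is attainable exactly for minimum-phase agents of relative degree one. Necessity follows from a converse passivity inequality for nonlinear rules in static games. Sufficiency rests on a passive nonlinear system of arbitrary relative degree. The resulting rules also reject disturbances generated by an exosystem.

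**Index Terms:** Nash equilibrium seeking, linear systems, passivity, minimum phase, external disturbances.

## I. Introduction

In power systems, sensor networks and robot teams, a player's strategy is the output of a physical system. Nash equilibrium (NE) seeking is then a feedback problem: each agent measures the gradient of its cost at the current outputs and steers its own plant. Since costs change and players come and go, one would like to install the controller once, without knowing the game. For single integrators in strongly monotone games, gradient play achieves this.

For other plants, designs usually tie the gains to the constants of the game, through time-scale separation [2], [3] or a small-gain condition [4]. The multi-integrator design of [5] evaluates gradients at predicted strategies instead of physical outputs. Cai, Xiao, Wei, Yu and Fang [1] aimed at general linear agents with no such tuning, by combining proportional-integral gradient feedback, a disturbance observer and passivity. However, their proof infers positive realness from pole locations, which is not valid, so passivity must be read as a hypothesis. Moreover, their condition $P\mathcal B=\mathcal C^T$ forces relative degree one, whereas both of their examples have relative degree two. This leaves open for which agents their goal can be reached by any rule.

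Existing negative results do not settle this question. The impossibility theorems for uncoupled dynamics in [6], [7] concern games outside the strongly monotone class. The converse passivity theorems of [8], [9] use dynamic environments. Abdelraouf, Gupta and Shamma [10] recently obtained a converse with static games, for replicator dynamics with a linear payoff filter, by linearization. Linearization cannot exclude nonsmooth rules, or rules whose gain vanishes at equilibrium. Such rules turn out to be strictly more powerful than linear ones.

The contributions are as follows.

1) An unstable zero defeats every rule. If a rule globally stabilizes every one-player problem, then finitely many copies of the agent oscillate forever in some game with a common, strongly convex cost.

2) Every minimum-phase agent, of any relative degree, has one rule that works in all strongly convex potential games and rejects disturbances.

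3) Above relative degree two for potential games, and above one for monotone games, every such rule obeys a polynomial lower bound on its convergence. These thresholds are familiar from feedback equivalence to passive [11] and negative imaginary [12] systems. Here they are derived for arbitrary nonlinear rules, with no passivity assumed.

Several earlier ideas are used. Noncausal multipliers and their factorization come from Zames and Falb [13]. Counterexamples obtained by interpolating periodic trajectories appear, for linear systems and algorithms, in [14], [15]. The construction uses dynamic gain scaling [16], [17] and the observer of [1].

Section II collects preliminaries and Section III formulates the problem. Section IV states and proves the results, Section V gives examples, and Section VI concludes.

## II. Preliminaries

*Notations:* $C_c^k$ denotes compactly supported $C^k$ functions on $\mathbb R$. Integrals without limits are over time in $\mathbb R$. The relation $\lesssim$ means $\le$ up to a constant factor, and $c$ denotes a positive constant that may change. Fix a smooth nondecreasing function $\rho$ with $\rho=0$ on $(-\infty,0]$ and $\rho=1$ on $[1,\infty)$. Put $\chi(\tau)=\tau/(1+\tau^2)$.

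### A. Interpolation and Fixed Points

**Lemma 1.** Let $Y(t),W(t)\in\mathbb R^N$ be indexed by any set, and let $L>0$.

1) ([18]) Suppose numbers $H(t)$ satisfy, for all $t,t'$,
$$H(t')-H(t)-W(t)^T(Y(t')-Y(t))\ge \frac{|W(t')-W(t)|^2}{2L}.$$
Then $W(t)=\nabla\Phi_0(Y(t))$ for a convex function $\Phi_0$ on $\mathbb R^N$ with Lipschitz gradient.

2) Suppose $(W(t')-W(t))^T(Y(t')-Y(t))\ge|W(t')-W(t)|^2/L$ for all $t,t'$. Then $W(t)=F_0(Y(t))$ for a monotone Lipschitz map $F_0$ on $\mathbb R^N$.

Part 2 is Kirszbraun's theorem applied to $Y\mapsto Y-2W/L$.

**Lemma 2** ([19]). Let $\mathcal B$ be a closed Euclidean ball and let $G:[0,1]\times\mathcal B\to\mathcal B$ be continuous. Then $\{(s,X):G(s,X)=X\}$ has a connected subset meeting both $s=0$ and $s=1$.

### B. Lévy Generators

A *generator* is an operator
$$\mathcal Lw(t)=b_0\dot w(t)+\int_{\mathbb R\cup\{\infty\}}\frac{w(t-\tau)-w(t)+\chi(\tau)\dot w(t)}{\tau\chi(\tau)}\,\Pi(d\tau).\tag{1}$$
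Here $b_0\in\mathbb R$, and $\Pi$ is a finite nonnegative measure on the circle $\mathbb R\cup\{\infty\}$. The integrand is $\ddot w/2$ at $0$ and $-w$ at $\infty$. These are the generators of possibly killed Lévy processes, and $\mathcal L=0$ only if $(b_0,\Pi)=0$. A generator is *symmetric* if $b_0=0$ and $\Pi$ is even.

A nonzero *Bernstein function* and its causal operator have the form
$$a(s)=a(0)+b_as+\int_0^\infty(1-e^{-s\tau})\Pi_a(d\tau),$$
$$\mathcal Aw=a(0)w+b_a\dot w+\int_0^\infty\big(w-w(\cdot-\tau)\big)\Pi_a(d\tau),$$
with $a(0),b_a,\Pi_a\ge0$. The function $a$ is nondecreasing, and $a(s)/s$ is nonincreasing. Since $\min(1,x)\le2(1-e^{-x})$, every $\theta>0$ gives
$$|\mathcal Aw(t)|\le4a(1/\theta)\sup_{s\le t}\big(|w(s)|+\theta|\dot w(s)|\big).\tag{2}$$

The following facts are classical [20, Chs. I, III, VI], [21, Chs. 5, 6].

*Potential measure.* On functions vanishing near $-\infty$, the inverse $\mathcal A^{-1}$ is convolution with a nonnegative measure $\Upsilon$ on $[0,\infty)$ whose Laplace transform is $1/a$. It satisfies
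$$\Upsilon[t,t+\theta]\le\Upsilon[0,\theta]\le e/a(1/\theta).\tag{3}$$

*Renewal theorem.* For $v\in C_c^\infty$, there is a function $w_\infty$ with $\mathcal A^{-1}v-w_\infty\to0$ at $+\infty$. If $a(0)>0$ or $a'(0+)=\infty$, then $w_\infty=0$. Otherwise $w_\infty$ is constant, unless $b_a=0$ and $\Pi_a$ is carried by a lattice $\tau_0\mathbb Z$. In that case $w_\infty$ is smooth and $\tau_0$-periodic, where $\tau_0$ is the maximal span.

*Wiener–Hopf factorization.* Every nonzero generator factors as
$$-\mathcal L=\mathcal A_1^*\mathcal A_2,\tag{4}$$
where $a_1,a_2$ are nonzero Bernstein functions and $*$ denotes the adjoint. For a symmetric generator one may take $a_1=a_2$.

## III. Problem Formulation

As in [1], each agent is a controllable and observable single-input single-output system with a matched disturbance:
$$\dot x=Ax+B(u+U\nu),\qquad y=Cx,\qquad\dot\nu=S\nu.\tag{5}$$
The pair $(S,U)$ is known and observable, and $\nu$ is not measured. Let $r$ be the relative degree and let $b=CA^{r-1}B\ne0$. The agent is *minimum phase* if all its zeros have negative real part.

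Player $i$ has cost $J_i(\mathbf y)$ and measures $g_i=F_i(\mathbf y)=\partial J_i/\partial y_i$. Let $\mathcal M$ be the class of games, with any number $N\ge1$ of players, whose pseudo-gradient $F$ is $\mu$-strongly monotone and $L$-Lipschitz for some $\mu,L>0$. Each such game has a unique NE $\mathbf y^*$. Let $\mathcal P\subset\mathcal M$ consist of the potential games, those with $F=\nabla\Phi$.

**Definition 1.** A *rule* is a finite-dimensional controller
$$\dot\xi=f_1(x,\xi,g),\qquad u=f_2(x,\xi,g)$$
with $f_1,f_2$ continuous. For $\nu=0$, write the controlled agent as $\dot X=f(X,g)$, where $X=(x,\xi)$. Solutions are required to be unique forward in time under every continuous feedback $g=G(t,y)$ that is Lipschitz in $y$.

In particular, every locally Lipschitz controller is a rule.

**Definition 2.** A rule is *universal* for a class if, in every game of that class, $N$ copies of the controlled agent with $\nu=0$ have a globally asymptotically stable equilibrium with output $\mathbf y^*$. It is *exponentially universal* if this equilibrium is also locally exponentially stable. All stability constants may depend on the game.

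The problem is to decide which agents have such rules.

## IV. Main Results

**Theorem 1.** Suppose agent (5) has no zero on the imaginary axis.

1) It has a universal rule for $\mathcal P$ if and only if it is minimum phase.

2) It has an exponentially universal rule for $\mathcal P$ if and only if it is minimum phase and $r\le2$.

3) It has an exponentially universal rule for $\mathcal M$ if and only if it is minimum phase and $r=1$.

Sufficiency is Theorem 2, which also covers heterogeneous agents and disturbances. Necessity follows from Theorems 3 and 4, which need no assumption on imaginary zeros.

### A. Strategy-updating Rules for Minimum-phase Agents

Choose $k_o$ so that $S-k_oB^TBU$ is Hurwitz, and use the observer
$$\hat\nu=z+k_oB^Tx,\qquad\dot z=S\hat\nu-k_oB^T(Ax+Bu+BU\hat\nu).$$
Let $n=r-1$. A reference system driven by $g$ will supply signals $\zeta_1,\dots,\zeta_r$ with $\dot\zeta_j=\zeta_{j+1}$. Apply
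$$u=-U\hat\nu+\frac1b\Big[\zeta_r-CA^rx-\sum_{j=1}^n\binom n{j-1}(CA^jx-\zeta_j)\Big].\tag{6}$$
The errors $\tilde\nu=\nu-\hat\nu$ and $\varepsilon=\dot y-\zeta_1$ then obey the exponentially stable autonomous system
$$\dot{\tilde\nu}=(S-k_oB^TBU)\tilde\nu,\qquad(d/dt+1)^n\varepsilon=bU\tilde\nu.\tag{7}$$

It remains to make the map from $-g$ to $\zeta_1$ passive. For $r=1$, take $\zeta_1=-g$. For $r=2$, take $\dot q=-q-g$, $\zeta_1=q$ and $\zeta_2=-q-g$.

For $r\ge3$, let $A_0$ be the $n\times n$ upper shift matrix, and put
$$D=\operatorname{diag}(j-\tfrac12),\qquad \Lambda=\operatorname{diag}(3(n+1-j)),\qquad j=1,\dots,n.$$
As in [16], [17], choose a row vector $k$ and a matrix $P>0$ such that $A_c=A_0+\mathbf e_nk$ satisfies
$$PA_c+A_c^TP<0,\qquad PD+DP>0.\tag{8}$$

To see that this is possible, take $Q=P^{-1}$ tridiagonal with $Q_{j,j+1}=-c_j$. Choose $Q_{11},c_1,Q_{22},c_2,\dots,Q_{nn}$ successively large. Schur complements then make $Q$ and $QD+DQ$ positive definite, and the leading $(n-1)\times(n-1)$ block of $A_0Q+QA_0^T$ negative definite. Finally, take $k$ to be a large multiple of $-\mathbf e_n^TP$.

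The reference system has state $(q,\ell,E)\in\mathbb R\times\mathbb R\times\mathbb R^n$, and $|E|^2$ stands for $E^TPE$. Its parameters are $p>0$ and an integer $\gamma>3n+2$ such that $K=3n+\gamma$ is odd. Define
$$\sigma=(q^{2\gamma}+|E|^2)^{1/(2\gamma)},\qquad\lambda=e^\ell,\qquad M=2+|q|+|g|+\lambda^{-1},$$
$$\Xi=(I+\gamma^{-1}\sigma^{-2\gamma}\Lambda EE^TP)^{-1}.$$
The dynamics are
$$\begin{aligned}
\dot q&=-q-g,\qquad\dot\ell=\max\{M^p-\lambda\sigma^{-3},\,-\tanh\ell\},\\
\dot E&=\Xi\Big[\frac{\lambda}{\sigma^3}A_cE-\dot\ell DE-\dot q\Big(\frac{q^{2\gamma-1}}{\sigma^{2\gamma}}\Lambda E+\frac{Kq^{K-1}}{\lambda^{1/2}\sigma^{3n}}\mathbf e_1\Big)\Big],
\end{aligned}\tag{9}$$
with $\dot E=0$ and $\dot\ell=-\tanh\ell$ at $\sigma=0$. The outputs are
$$\zeta_j=\delta_{1j}q^K+\lambda^{j-1/2}\sigma^{3(n+1-j)}E_j\quad(j\le n),\qquad\zeta_r=\lambda^{n+1/2}kE.$$
Thus $\zeta_1$ tracks the passive signal $q^K$ with bandwidth $\lambda/\sigma^3$. The bandwidth diverges near equilibrium, but $q^K$ is flat enough for the control to remain continuous.

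**Lemma 3.** For $\gamma$ large, and then $p$ large, (6) and (9) with the observer define a rule, and $\dot\zeta_j=\zeta_{j+1}$. With $\kappa=(K+2)/\gamma\in(1,2)$, the $C^1$ function $V=q^{K+1}/(K+1)+|E|^\kappa$ satisfies
$$\dot V\le-g\zeta_1-c\sigma^{K+1}\tag{10}$$
for all states and all $g\in\mathbb R$.

**Proof.** *1) Regularity.* Give $q$ weight $1$ and $E$ weight $\gamma$. Uniformly, $\Xi=I+O(1/\gamma)$. The expression for $\dot E$ is a combination of four homogeneous functions of $(q,E)$, with locally Lipschitz coefficients $\lambda,\dot\ell,\dot q,\dot q\lambda^{-1/2}$. These functions are smooth off the origin and have degrees $\gamma-3,\gamma,\gamma-1,\gamma-1$. Hence they are continuous, and their $q$-derivatives are locally bounded.

With the coefficients frozen in a compact set, the Jacobian in $E$ is
$$\lambda\sigma^{-3}\big(A_c+O(1/\gamma)\big)+O(1+\sigma^{-1}).$$
For large $\gamma$, (8) shows that its quadratic form in the metric $P$ is locally bounded above. All other parts of the controller are locally Lipschitz. The closed loop is therefore locally one-sided Lipschitz, which gives forward uniqueness.

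By homogeneity, $\zeta_1,\dots,\zeta_n$ are $C^1$ functions of the state. For $\sigma>0$, the identities $\dot\zeta_j=\zeta_{j+1}$ read
$$\dot E+\dot\ell DE+\frac{\dot\sigma}\sigma\Lambda E+\frac{Kq^{K-1}\dot q}{\lambda^{1/2}\sigma^{3n}}\mathbf e_1=\frac\lambda{\sigma^3}A_cE.$$
Substituting $\dot\sigma/\sigma=(q^{2\gamma-1}\dot q+E^TP\dot E/\gamma)/\sigma^{2\gamma}$ gives exactly (9). The identities extend to $\sigma=0$ by continuity.

*2) Dissipation.* Both sides of (10) vanish at $\sigma=0$, so let $\sigma>0$. Constants in this step do not depend on $p$. Put $R=\lambda\sigma^{-3}+\max(\dot\ell,0)$. Then $R\ge\lambda\sigma^{-3}$ and $R\ge M^p$. Weighted geometric means of these two bounds give
$$R\sigma\ge M^{(2p-1)/3},\qquad R\sigma^{\kappa+1}\ge\lambda^{\kappa/2}M^{p(2-\kappa)/3-1}.\tag{11}$$
Using (8), $\dot\ell\ge-1$ and $|\dot q|,\lambda^{-1/2}\le M$, we obtain
$$\tfrac d{dt}|E|^\kappa\le-cR|E|^\kappa+O(1+M/\sigma)|E|^\kappa+O(M^2|E|^{\kappa-1}\sigma^{\gamma-1}).$$
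Since $M\ge2$, the first term absorbs the second for large $p$.

Let $Z=|E|/\sigma^\gamma$ and $\Theta=1+R\sigma Z^\kappa$. At least one of $|q|/\sigma$ and $Z$ is at least $1/2$, and $R\sigma\ge1$. Hence $q^{K+1}+R|E|^\kappa\ge c\sigma^{K+1}\Theta$, and
$$\frac{\dot V+g\zeta_1}{\sigma^{K+1}}\le-c\Theta+O(M^2Z^{\kappa-1})+O(M\lambda^{1/2}Z/\sigma).$$
Now
$$Z^{\kappa-1}\le\Theta(R\sigma)^{-(\kappa-1)/\kappa},\qquad Z/\sigma\le\Theta(R\sigma^{\kappa+1})^{-1/\kappa}.$$
By (11), both error terms are arbitrarily small multiples of $\Theta$ when $p$ is large. ∎

Inequality (10) does not conflict with the relative-degree condition of [11]. System (9) is neither smooth nor affine in $g$.

**Theorem 2.** Let any minimum-phase agents use the rules above. In every game of $\mathcal P$, and for every disturbance, the closed loop has a globally asymptotically stable equilibrium with output $\mathbf y^*$, in coordinates where $\tilde\nu$ replaces $z$. Stability is exponential if all $r_i\le2$. If all $r_i=1$, exponential stability holds throughout $\mathcal M$.

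**Proof.** The zero dynamics are Hurwitz systems driven by the outputs, and $y^{(j)}=\zeta_j+\varepsilon^{(j-1)}$ for $1\le j<r$. In view of (7), it suffices to treat $\mathbf y$ and the reference states.

If all $r_i=1$, then $\dot{\mathbf y}=-F(\mathbf y)+\boldsymbol\varepsilon$, and strong monotonicity gives the claim.

If all $r_i\le2$, set $q_i=0$ when $r_i=1$ and consider
$$2(\Phi(\mathbf y)-\Phi(\mathbf y^*))+\tfrac12|\mathbf q|^2+\tfrac12|\mathbf y-\mathbf y^*+\mathbf q|^2.$$
This function has quadratic upper and lower bounds and a Lipschitz gradient. For $\boldsymbol\varepsilon=0$, its derivative is at most $-|\mathbf q|^2-\mu|\mathbf y-\mathbf y^*|^2$. The cascade with (7) is therefore exponentially stable.

In general, let $V_i$ be $0$, $q_i^2/2$, or the function of Lemma 3, according as $r_i=1$, $r_i=2$, or $r_i\ge3$. Let $\Delta_i$ be $g_i^2$, $q_i^2$, or $c\sigma_i^{K_i+1}$, respectively. Then $\mathcal V=\Phi(\mathbf y)-\Phi(\mathbf y^*)+\sum_iV_i$ satisfies
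$$\dot{\mathcal V}\le-\sum_i\Delta_i+\sqrt{2L\mathcal V}\,|\boldsymbol\varepsilon|.$$
Thus $\mathbf y-\mathbf y^*$, $q_i$ and $E_i$ are bounded, and they stay small if the initial errors are small. Also, each $\Delta_i$ is integrable.

The inequality $\dot\ell_i\ge-\tanh\ell_i$ gives $\ell_i\ge\min(\ell_i(0),0)$, so $M_i$ is bounded. Then $\dot\ell_i<0$ for large $\ell_i$, and all states are bounded. Barbalat's lemma gives $\Delta_i\to0$. For $r_i\ge2$, a second application gives $\dot q_i\to0$. Hence $F(\mathbf y)\to0$ and $\mathbf y\to\mathbf y^*$.

Finally, $\dot\ell_i=-\tanh\ell_i$ once $\sigma_i$ is small enough. This gives both convergence and stability of $\ell_i$. ∎

### B. A Converse Passivity Inequality

Set $\nu=0$. Throughout this subsection, fix a rule and one of the classes $\mathcal P,\mathcal M$, and assume:

- **(H1)** In every one-player game of $\mathcal P$, the agent has a globally asymptotically stable equilibrium whose output is the NE.
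- **(H2)** Copies of the agent have no nonconstant periodic solution in any game of the class.

A universal rule satisfies both. Let $X_{\bar y}$ be the equilibrium for the cost $(Cx-\bar y)^2/2$. Since $f(X_{\bar y},0)=0$, it is also the equilibrium in every other one-player game with NE $\bar y$.

Fix a closed ball $\mathcal B$ centered at $X_0$. Under $g=Cx$, the flow maps $\mathcal B$ into the ball of half the radius at all times beyond some $T_0$. Forward uniqueness implies continuous dependence. Applying it on $[0,2T_0]$ and iterating gives $\beta>0$ and a compact set $\mathcal K$ with the following property. For $|\bar y|\le\beta$ and continuous $|w|\le\beta$, every solution of
$$\dot X=f(X,Cx-\bar y+w(t))\tag{12}$$
that starts in $\mathcal B$ stays in $\mathcal K$, and lies in $\mathcal B$ after time $T_0$. In particular, $X_{\bar y}\in\mathcal B$.

The same argument gives *total stability* in each one-player game. Under sufficiently small perturbations of $g$, solutions from $\mathcal K$ enter any prescribed neighborhood of the equilibrium in a uniform time and stay there. Solutions starting close enough never leave it.

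Fix $|\bar y|\le\beta$ and, from now on, write $y=Cx-\bar y$. If $|w|\le\beta$ and $w$ vanishes near $-\infty$, the *response* to $w$ is the output $y$ of the solution of (12) that starts at rest at $X_{\bar y}$. By compactness of $\mathcal K$,
$$|y^{(j)}|\lesssim1\quad(0\le j\le r),\quad\text{uniformly in }w\text{ and }\bar y.\tag{13}$$

**Lemma 4.** There is a nonzero generator $\mathcal L$, symmetric if the class is $\mathcal M$, such that
$$\int y\,\mathcal Lw\ge0\tag{14}$$
for every $w\in C_c^1$ with $|w|\le\beta$ and its response $y$.

For $w$ that is only $C^1$, the left side is defined by (15) below.

**Proof.** For each such input, put
$$\Gamma(\tau)=\int y(t+\tau)w(t)\,dt,\qquad\phi(\tau)=\frac{\Gamma(0)-\Gamma(\tau)+\chi(\tau)\Gamma'(0)}{\tau\chi(\tau)}.$$
The function $\Gamma$ is $C^2$ and vanishes at infinity, so $\phi$ is continuous on the circle. By (1),
$$\int y\,\mathcal Lw=-b_0\Gamma'(0)-\int_{\mathbb R\cup\{\infty\}}\phi\,d\Pi.\tag{15}$$

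Consider first the class $\mathcal P$. If $\Gamma'(0)$ does not take both strict signs, one of $\mathcal L=\pm d/dt$ works. Suppose it takes both. We claim that no finite family of inputs $w_k$ and weights $\alpha_k>0$ satisfies
$$\sum_k\alpha_k\Gamma_k'(0)=0,\qquad\min\sum_k\alpha_k\phi_k>0.\tag{16}$$
Suppose one does. By adding a balanced pair with small weights, we may assume that some $\Gamma_k'(0)\ne0$.

*1) Periodic solutions.* Repeat $w_k$ with a large period $T$ and multiply it by $s\in[0,1]$. The period map of (12) sends $\mathcal B$ into itself. Lemma 2 gives a connected family of periodic solutions joining $s=0$ to $s=1$. Select a member with $s=1$. For periodic solutions, define $\Gamma$ by integration over one period.

The selected solution stays in $\mathcal K$ and is unforced between pulses. By uniform attraction and continuous dependence, it approaches the response to $w_k$ uniformly on $[-2T/3,2T/3]$ as $T\to\infty$, and so does its derivative. Hence its $\Gamma'(0)$ approaches $\Gamma_k'(0)$, and its $\phi$ approaches $\phi_k$ uniformly on $|\tau|\le T/2$. Fix a large $T$ and adjust one weight slightly. Then (16) holds for the selected periodic solutions on $|\tau|\le T/2$.

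For a large integer $m$, take $\lfloor m\alpha_k\rfloor$ copies of solution $k$. Along its connected family, $\Gamma'(0)$ is continuous and vanishes at $s=0$. One further member can therefore supply exactly the missing fraction $m\alpha_k-\lfloor m\alpha_k\rfloor$ of its $\Gamma'(0)$. These corrections change the sum of the functions $\phi$ by $O(1)$, while the main term grows like $m$.

We obtain finitely many $T$-periodic pairs $(y_i,w_i)$ whose total correlation $\Gamma$ satisfies
$$\Gamma'(0)=0,\qquad\Gamma(0)-\Gamma(\tau)\ge c\tau^2\quad(|\tau|\le T/2).\tag{17}$$

*2) A static game.* Stack the shifts $y_i(t+jT/n)$, $0\le j<n$, into a vector $Y(t)$. Stack the inputs into $W(t)$ in the same way. Riemann sums give, uniformly as $n\to\infty$,
$$\frac Tn\dot Y(t)^T\dot W(t')\to-\Gamma''(t-t').$$
Put $H(t)=\int_0^tW^T\dot Y$. Integrating twice yields
$$\begin{aligned}&H(t+\tau)-H(t)-W(t)^T(Y(t+\tau)-Y(t))\\&\qquad=\frac nT\big[\Gamma(0)-\Gamma(\tau)+\tau\Gamma'(0)+o(1)\tau^2\big].\end{aligned}\tag{18}$$
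The function $H$ is periodic because $H(T)=n\Gamma'(0)=0$. Fix a large $n$. By (17), the right side of (18) is at least $c\tau^2$ for $|\tau|\le T/2$. In particular, $Y$ is nonconstant.

Since $W$ is Lipschitz, Lemma 1 gives $W=\nabla\Phi_0(Y)$. The stacked solution is therefore a periodic solution in the game with common cost $|Y|^2/2+\Phi_0(Y)$. This contradicts (H2) and proves the claim.

*3) Separation.* Consider all pairs
$$\Big(\sum_k\alpha_k\Gamma_k'(0),\ \sum_k\alpha_k\phi_k-\phi_+\Big),$$
where $\alpha_k\ge0$ and $\phi_+$ is a strictly positive continuous function on the circle. They form a convex cone, which has interior points because some $\Gamma'(0)\ne0$. By the claim, it does not contain zero.

The Hahn–Banach and Riesz theorems give a nonzero functional $(b_0,\Pi)$ that is nonpositive on this cone. Varying $\phi_+$ shows that $\Pi\ge0$. Letting $\phi_+\to0$ and using (15) gives (14).

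*4) The class $\mathcal M$.* Replace $\phi$ by its even part and omit the equality in (16). If the remaining inequality held, Step 1, with simple rounding, would give $2\Gamma(0)-\Gamma(\tau)-\Gamma(-\tau)\ge c\tau^2$. Adding (18) for $(t,\tau)$ and $(t+\tau,-\tau)$ would then verify part 2 of Lemma 1. The pseudo-gradient $F=Y+F_0(Y)$, realized by the costs $J_i=\int_0^{Y_i}F_i$, would contradict (H2). Separation now gives a nonzero even measure $\Pi$, with $b_0=0$. ∎

Factor $\mathcal L$ as in (4). The next lemma makes (14) causal. It allows a step input to be interrupted at any time and continued in a chosen way.

**Lemma 5.** Let $y$ be the response to $w_0=\delta\rho(\cdot/T)$, where $0<\delta\le\beta/8$ and $T>0$, and let $v_0=\mathcal A_2w_0$. Let $v_1$ be integrable, smooth on $(t_1,t_2)$ and zero elsewhere, where $0\le t_1<t_2\le\infty$. Suppose $\mathcal A_2^{-1}|v_1|\le\beta/8$.

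Then for every $\epsilon>0$ there is a response $\hat y$, whose state agrees with that of $y$ up to time $t_1$, such that
$$\int_0^{t_1}v_0\,\mathcal A_1y+\int_{t_1}^{t_2}v_1\,\mathcal A_1\hat y\le\epsilon.\tag{19}$$

**Proof.** We first show that if $v\in C_c^\infty$ and $w=\mathcal A_2^{-1}v$ satisfies $|w|\le\beta/4$, then the response to $w$ obeys
$$\int v\,\mathcal A_1y\le0.\tag{20}$$
Formally this is (14). The difficulty is that $w$ need not return to zero.

*1) Adding a smoothed relay.* Let $\psi(y)=\sqrt{y^2+\eta^2}-\eta$ with $\eta>0$. Take $m,h\in C_c^\infty$ with $h\ge0$ and $\|m\|_\infty+\|h\|_\infty<\beta$. Run (12) from rest with input $m+h\psi'(y)$. This input belongs to $C_c^1$ and is bounded by $\beta$. Convexity gives
$$\psi'(y(t))\big(y(t+\tau)-y(t)\big)\le\psi(y(t+\tau))-\psi(y(t)),$$
and both sides have the same derivative at $\tau=0$. Multiply by $h(t)$, integrate, and use (15). This shows that $\int y\,\mathcal L(h\psi'(y))\le\int\psi(y)\,\mathcal Lh$. Thus (14) implies
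$$\int y\,\mathcal Lm+\int\psi(y)\,\mathcal Lh\ge0.\tag{21}$$

*2) Decaying inputs.* Inequality (21) extends to smooth $m$ with bounded derivatives, provided that $m$ vanishes near $-\infty$, tends to zero at $+\infty$, and $\mathcal A_2m$ is integrable with all its derivatives. To see this, put
$$m_k=(\mathcal A_2+1/k)^{-1}\mathcal A_2m=m-\pi_k*m.$$
Here $\pi_k$ is $1/k$ times the potential measure of $a_2+1/k$. It has mass at most one, and $\pi_k\le\Upsilon_2/k$. By (3), $m_k\to m$ uniformly. Also, $\mathcal Lm_k-\mathcal Lm$ is bounded in $L^1$ and tends to zero in $L^1_{\rm loc}$.

By continuous dependence and total stability, the corresponding outputs converge uniformly to $y$, and $y$ vanishes at infinity. Each $m_k$ is integrable with all its derivatives, so (21) holds for $m_k$ by truncation. It then passes to the limit.

Let $w_\infty$ be given by the renewal theorem for $w$. If $w_\infty=0$, the choice $m=w$, $h=0$ proves (20).

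*3) Persistent inputs.* Suppose $w_\infty\ne0$. Then $a_2(0)=0$, and $\mathcal A_2$ is differentiation followed by convolution with a finite measure of mass $a_2'(0+)$. Consequently $\mathcal L\rho\in L^1$. The slow step $\rho_R(t)=\rho(t/R-1)$ satisfies
$$\|\mathcal L\rho_R+\mu_0\dot\rho_R\|_1\to0\quad(R\to\infty),\qquad\mu_0=a_1(0)a_2'(0+)\ge0.\tag{22}$$

Multiplication by $w_\infty$ commutes with $\mathcal A_2$ and $\mathcal L$. This is clear if $w_\infty$ is constant. In the lattice case, the symbols of both operators vanish at frequency $2\pi/\tau_0$, so both consist only of jumps in $\tau_0\mathbb Z$.

Put $\bar w=\|w_\infty\|_\infty\le\beta/4$. For $R'>2R$, apply (21) with
$$m=w-w_\infty\rho_R,\qquad h=\bar w\big(\rho_R-\rho(\cdot-R')\big).$$
On $[2R,R']$, the agent faces the one-player gradient $y+\bar w\psi'(y)$ with a perturbation that tends to zero. By (H1) and total stability, its state approaches $X_{\bar y}$. By continuous dependence on $[R',R'+1]$ and total stability afterwards, $\sup_{t\ge R'}|y|\to0$ as $R'\to\infty$.

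Since $\mathcal L\rho\in L^1$, the contribution of the last step disappears in this limit. Hence
$$\int v\,\mathcal A_1y\le\int\big(\bar w\psi(y)-w_\infty y\big)\mathcal L\rho_R.$$
When $R$ lies beyond the support of $v$, causality shows that the left side is the quantity in (20). The bracket on the right is uniformly bounded and is at least $-\bar w\eta$. By (22), the right side is at most $\mu_0\bar w\eta+o(1)$. Letting $R\to\infty$ and then $\eta\to0$ proves (20).

*4) Splicing.* Take $v=h_0v_0+h_1v_1$, with smooth cutoffs valued in $[0,1]$. Let $h_0=1$ up to $t_1$ and $h_0=0$ shortly afterwards, and let $h_1$ be compactly supported in $(t_1,t_2)$. Since $v_0\ge0$,
$$|\mathcal A_2^{-1}v|\le w_0+\mathcal A_2^{-1}|v_1|\le\beta/4.$$
This input agrees with $w_0$ up to $t_1$. By (2) and (13), $\mathcal A_1\hat y$ is bounded independently of the cutoffs. Sufficiently sharp cutoffs therefore turn (20) into (19). ∎

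### C. Agents with an Unstable Zero

**Theorem 3.** Suppose the agent has a zero $s_0$ with $\operatorname{Re}s_0>0$. For every rule satisfying (H1), finitely many copies of the agent have a nonconstant periodic solution in some game of $\mathcal P$. In particular, no rule is universal for $\mathcal P$ or $\mathcal M$.

**Proof.** Suppose that (H2) holds for $\mathcal P$. Apply Lemma 5 with $\bar y=0$ and $T=1$.

The Rosenbrock matrix is singular at $s_0$. By controllability, a left null vector can be normalized to give $l^T(A-s_0I)=C$ and $l^TB=0$. For every response, the signal $\omega=\mathcal A_1(l^Tx)$ is then bounded, vanishes before the input starts, and satisfies
$$\dot\omega=s_0\omega+\mathcal A_1y.$$
Boundedness and causality imply that every continuation $\hat y$ of $y$ from $t_1$ obeys
$$\int_{t_1}^\infty e^{-s_0(t-t_1)}\mathcal A_1\hat y\,dt=-\omega(t_1).$$

Take $v_1=\beta_1\operatorname{Re}(\alpha e^{-s_0(t-t_1)})$ on $(t_1,\infty)$, where $|\alpha|=1$ and $-\alpha\omega(t_1)=|\omega(t_1)|$. By (3), this is allowed in Lemma 5 for some $\beta_1>0$ independent of $t_1$ and $\delta$. Letting $\epsilon\to0$ and integrating by parts gives
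$$\begin{aligned}\beta_1|\omega(t_1)|&\le-\int_0^{t_1}v_0(\dot\omega-s_0\omega)\\&\le\|v_0\|_\infty|\omega(t_1)|+\int_0^{t_1}|\dot v_0+s_0v_0|\,|\omega|.\end{aligned}$$

Choose $\delta$ so small that $\|v_0\|_\infty\le\beta_1/2$. Gronwall's inequality gives $\omega\equiv0$. Hence $\mathcal A_1y\equiv0$, and so $y\equiv0$. But after time $1$ the agent faces the cost $(y+\delta)^2/2$, and (H1) requires $y\to-\delta$. This is a contradiction. ∎

### D. The Cost of High Relative Degree

**Theorem 4.** Put $r_0=2$ for $\mathcal P$ and $r_0=1$ for $\mathcal M$. Suppose $r>r_0$ and a rule is universal for the class. Then, already in the one-player game with cost $(Cx)^2/2$, there are a compact set $\mathcal K$ and $c>0$ such that
$$\sup_{X(0)\in\mathcal K}\ \sup_{t\ge T}|Cx(t)|\ge cT^{-r/(r-r_0)}\qquad(T\ge1).\tag{23}$$
In particular, the rule is not exponentially universal.

**Proof.** Let $0<\delta\le\min(1,\beta/8)$, and apply Lemma 5 with $\bar y=\delta$. Rescale the generator and its factors so that $a_1(1/T)=a_2(1/T)=1$. All implied constants below are independent of $\delta$, $T$ and the generator.

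Put $I(t)=\int_{-\infty}^t\mathcal A_1y$ and $I^*(t)=\max_{s\le t}|I(s)|$. By (2), $|v_0|\lesssim\delta$ and $|\dot v_0|\lesssim\delta/T$. Integration by parts gives
$$\Big|\int_0^tv_0\,\mathcal A_1y\Big|\lesssim\delta I^*(t)\qquad(0\le t\le3T).$$

Let $0<\theta\le T$ and $\alpha_k=a_k(1/\theta)\in[1,T/\theta]$. Assume that
$$\alpha_2\theta\ge\delta T.\tag{24}$$
By (3), the choice $v_1=\pm\beta\alpha_2/(8e)$ on $(t,t+\theta')$ is allowed for every $\theta'\le\theta$.

The difference $\hat y-y$ and its first $r-1$ derivatives vanish up to time $t$. Hence (13) and (2) give $|\mathcal A_1(\hat y-y)|\lesssim\alpha_1\theta^r$ on $[t,t+\theta]$. Using both signs in (19), and then (24), we obtain
$$|I(t+\theta')-I(t)|\lesssim\frac\theta TI^*(t)+\alpha_1\theta^{r+1}.\tag{25}$$

Iterating over at most $3T/\theta$ steps yields $I^*(2T)\lesssim T\alpha_1\theta^r$. Substituting this into (25) gives
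$$|I(t+\theta)-I(t)|\lesssim\alpha_1\theta^{r+1}\qquad(t\le2T).$$
Apply $\mathcal A_1^{-1}$. Since $\Upsilon_1[0,3T]\le3e$,
$$\Big|\frac1\theta\int_{2T}^{2T+\theta}y\Big|\lesssim\alpha_1\theta^r.\tag{26}$$

It remains to choose $\theta$. For $\mathcal P$, take $\theta=\delta T$. Then (24) holds and $\alpha_1\theta^r\le\delta^{r-1}T^r$.

For $\mathcal M$ we have $\alpha_1=\alpha_2$. If equality holds in (24) for some $\theta\le\delta T$, that choice gives $\alpha_1\theta^r\le(\delta T)^r$. Otherwise, continuity shows that (24) holds for all $\theta\le\delta T$. Since $\alpha_1\theta^r\le T\theta^{r-1}$, a small $\theta$ gives the same bound.

In both classes, (26) provides a time in $[2T,3T]$ at which
$$|Cx-\delta|\lesssim\delta\cdot\delta^{r-r_0}T^r.$$
Take $\delta$ to be a sufficiently small constant multiple of $T^{-r/(r-r_0)}$. Then $Cx\ge\delta/2$ at that time. From time $T$ on, the gradient is $Cx-\delta+w_0=Cx$, and $X(T)\in\mathcal K$. Shifting time by $T$ proves (23).

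Finally, global asymptotic stability together with local exponential stability would give exponential decay uniformly on $\mathcal K$, contradicting (23). ∎

This completes the proof of Theorem 1.

**Remark 1.** Every game used in Theorems 3 and 4 is $1$-strongly monotone, so knowing $\mu$ does not help. These games may have many players and a large $L$, and they need not be aggregative. The theorems concern time-invariant rules that are asymptotically stable and use gradients at physical outputs. They do not exclude diminishing gains, adaptation that never forgets, or solving the game on communicated virtual variables.

## V. Examples

### A. Double-integrator Agents

Here $r=2$ and there are no zeros. Once the disturbance is cancelled, (6) gives $\ddot y_i=-\dot y_i-g_i$, which is exponentially universal for $\mathcal P$.

Now take the two-player aggregative game with $F=(y_1+2y_2,\ y_2-2y_1)$, which belongs to $\mathcal M$. The closed-loop poles solve $s^2+s+1\pm2\mathrm i=0$, and two of them have positive real part. By Theorem 4, any nonlinear redesign that works throughout $\mathcal M$ has worst-case error of order at least $T^{-2}$, even for a single player with a quadratic cost.

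### B. Generation Systems

The input-output model of the steam turbine and governor in [1] has relative degree two and no zeros. The costs in both examples of [1] have symmetric pseudo-gradient Jacobians. Both examples therefore fall under part 2 of Theorem 1, although the passivity condition of [1] fails for them.

One additional actuator lag gives $r=3$. A universal rule for $\mathcal P$ still exists, but every such rule has worst-case error of order at least $T^{-3}$.

The classical hydraulic turbine model contains the factor $(1-T_ws)/(1+T_ws/2)$, which has a zero at $1/T_w>0$. By Theorem 3, a unit consisting of this turbine and a governor lag has no universal rule.

## VI. Conclusion

For strongly convex potential games, the zeros of a linear agent decide whether it can stabilize the NE without being tuned to the game. For both potential and monotone games, the zeros and the relative degree together decide whether it can do so exponentially. Nonlinear feedback removes the relative-degree obstruction in potential games, at an unavoidable cost in speed. It cannot remove the obstruction caused by an unstable zero.

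Three questions are not settled here.

1) Does a minimum-phase agent with $r\ge2$ have a universal, necessarily slow, rule for $\mathcal M$?

2) Are the exponents in (23) sharp? Rule (9) establishes existence and is not optimized for speed.

3) How does the classification change for imaginary zeros, or when only aggregative games are allowed?
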